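\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\tI}{\widetilde{I}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Sandwiched R\'enyi mutual informations govern a reverse Shannon theorem
for every pair of finite-dimensional quantum channels}
\author{Claude}
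\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When entanglement is free, the quantum reverse Shannon theorem describes a
channel by a single number, but it gives no control over events that are less
likely than the simulation error. This paper measures the error instead by the
sandwiched R\'enyi relative entropy, of any order $\beta\in[1/2,\infty]$, of the
target channel with respect to its simulation. For every pair of
finite-dimensional quantum channels, we find the largest conversion rate at
which this error vanishes and its exact linear growth at higher rates. Both
answers are single-letter expressions in the sandwiched R\'enyi mutual
informations of the two channels. Order $1/2$ gives the strong converse exponent
for the fidelity of channel interconversion, which was known for channels with
classical inputs and when one of the two channels is noiseless. Order $\infty$
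shows that the R\'enyi mutual informations of orders $\alpha\geq1$ are a complete
set of monotones for simulations that contain the target with weight tending to
one: the optimal rate is the smallest of their ratios. It follows that every
additive monotone of channels that is stable under small admixtures is an
integral of these quantities, and that every non-constant channel can be
converted to a classical channel and back, in this strong sense, with an
arbitrarily small loss of rate.
\end{abstract}

\section{Introduction}

Shared entanglement removes almost all of the differences between quantum
channels. A channel $\cN$ can transmit classical information at any rate below
its mutual information $I(\cN)$ \cite{BSST02}, and by the quantum reverse Shannon
theorem it can be simulated with classical communication at any rate above
$I(\cN)$ \cite{BDHSW14,BCR11}. Hence $\cN$ can be converted into any other channel
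$\cM$ at the rate $I(\cN)/I(\cM)$, and two channels with the same mutual
information are interchangeable in the limit of many uses.

This equivalence holds up to a small additive error, and it breaks down when one
cares about unlikely events. Communication above capacity is the basic example.
Gupta and Wilde \cite{GW15} used the multiplicativity of completely bounded norms
\cite{DJKR06} to show that the sandwiched R\'enyi mutual information
$\tI_\alpha(\cN)$ of a channel is additive for $\alpha>1$, and they deduced that
an entanglement-assisted code of rate $R$ and blocklength $n$ has success
probability
\begin{equation}
p_{\mathrm{succ}}\leq2^{-n\sup_{\alpha>1}\frac{\alpha-1}{\alpha}
(R-\tI_\alpha(\cN))}.\label{eq:GW}
\end{equation}
Li and Yao \cite{LY24} later proved that this exponent is attained. So channels of
equal capacity can behave very differently, and the whole function
$\alpha\mapsto\tI_\alpha(\cN)$ is needed to tell them apart. Gupta and Wilde
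offered their argument as an alternative to the reverse Shannon theorem. It is
natural to ask whether the two belong together: is there a reverse Shannon
theorem fine enough to see the function $\tI_\alpha(\cN)$, and does it see anything
else? For states, questions of this kind have led to the second laws of quantum
thermodynamics \cite{BHNOW15} and to complete descriptions of large-sample orders
on dichotomies \cite{MPST21,PVW22}.

Several special cases have been settled for channels. Following work of Yu and Tan
on sources \cite{YT19}, Li, Li, and Yu \cite{LLY24} determined the cost of
simulating a classical channel from noiseless bits when the error is a R\'enyi
divergence. Oufkir, Yao, and Berta \cite{OYB25} found the strong converse exponent
for converting one noisy channel into another. They treated classical channels
under total variation distance and R\'enyi divergences of order below one, and
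classical-quantum channels under fidelity. For fully quantum channels, Li and Xu
\cite{LX26} extended the additivity of $\tI_\alpha$ to $\alpha\in[1/2,1)$, and Lin,
Li, and Li \cite{LLL26} then obtained the exponent of the fidelity for simulation
from noiseless bits. With non-signalling assistance, the cost of exact simulation
from noiseless communication is given by $\tI_\infty$ \cite{FWTB20}, and Regula
\textit{et al}.~\cite{RLBT26} have studied this cost under maximal distance
measures. In each of these results, either one of the two channels is noiseless
or both have classical inputs.

\section{Summary of results}

We treat two arbitrary finite-dimensional channels $\cN$ and $\cM$, and every
order $\beta\in[1/2,\infty]$, which is the full range in which the sandwiched
R\'enyi relative entropy $\tD_\beta$ \cite{MDSFT13,WWY14} obeys data processing. A
protocol $\Theta$ consists of a shared entangled state of any finite size, an
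encoder, and a decoder. The conversion error is
\begin{equation}
\Delta_\beta(\cN\to\cM)\equiv\inf_\Theta\tD_\beta(\cM\Vert\Theta(\cN)),
\label{eq:Delta}
\end{equation}
where the divergence is maximized over all inputs, including those entangled with
a reference. Note that the target is the first argument. Multiple copies of a
channel are always used in parallel.

To state the result, write $\ha\equiv(\alpha-1)/\alpha$, with $\hat\infty=1$, and
let $\alpha\star\beta$ be the order $\gamma$ for which $\hat\gamma=\ha\hb$. For
finite orders, $\alpha\star\beta=\alpha\beta/(\alpha+\beta-1)$. Define
\begin{align}
E_\beta(r)&\equiv\max_{\alpha\in[1,\infty]}\ha\left[
r\,\tI_{\alpha\star\beta}(\cM)-\tI_\alpha(\cN)\right],\label{eq:E}\\
R_\beta(\cN\to\cM)&\equiv\min_{\alpha\in[1,\infty]}
\frac{\tI_\alpha(\cN)}{\tI_{\alpha\star\beta}(\cM)},\label{eq:R}
\end{align}
where the second definition requires that $\cM$ is not a constant channel. Our
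main result (Theorem~\ref{thm:main}) is that for every $r>0$,
\begin{equation}
\lim_{n\to\infty}\frac1n\Delta_\beta\big(\cN^{\otimes n}\to
\cM^{\otimes\lfloor rn\rfloor}\big)=E_\beta(r),
\end{equation}
and that the error tends to zero, without division by $n$, when
$r<R_\beta(\cN\to\cM)$. The exponent is positive precisely when
$r>R_\beta(\cN\to\cM)$.

For $\beta\leq1$ the threshold is $I(\cN)/I(\cM)$, as in the usual reverse Shannon
theorem. If $\cM$ is a noiseless bit, then $E_\beta$ is the exponent in
(\ref{eq:GW}). If $\cN$ is a noiseless bit and $\beta\geq1$, the theorem says that
the quantity $\tI_\beta(\cM)$ of Gupta and Wilde is itself a communication cost,
namely the number of bits per use needed to simulate $\cM$ with vanishing error of
order $\beta$. For $\beta=1/2$ it gives the exponent of the optimal worst-case
fidelity, and so extends both \cite{LLL26} and the fidelity formula of \cite{OYB25}
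to all pairs of quantum channels.

The case $\beta=\infty$ answers the question raised in the introduction. Vanishing
error then means that
\begin{equation}
\Theta_n(\cN^{\otimes n})=(1-\varepsilon_n)\,\cM^{\otimes\lfloor rn\rfloor}
+\varepsilon_n\,\cM'_n,\qquad\varepsilon_n\to0,\label{eq:strong}
\end{equation}
for some channels $\cM_n'$ (the parties need not learn which term occurred). Such a
simulation can replace the target in any experiment, and every outcome, however
unlikely, keeps at least a fraction $1-\varepsilon_n$ of its probability. The
optimal rate is
\begin{equation}
R_\infty(\cN\to\cM)=\min_{\alpha\in[1,\infty]}
\frac{\tI_\alpha(\cN)}{\tI_\alpha(\cM)}.\label{eq:Rinfty}
\end{equation}
No other feature of the two channels matters. From this we deduce that every
non-constant channel is almost reversibly equivalent to a classical one
(Corollary~\ref{cor:classical}), and we classify the additive monotones that are
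stable under small admixtures (Theorem~\ref{thm:monotones}).

The proof has the following steps.

\begin{enumerate}
\item The lower bound on the error comes from a triangle inequality relating the
orders $\alpha$, $\beta$, and $\alpha\star\beta$, together with additivity. This part
follows the H\"older argument of \cite{OYB25}.

\item We give one protocol for coding and one for simulation, each of which loses
only a constant factor in probability. Both are sequential, and both are arranged
so that a failed trial, projected back onto the entangled state that it used, acts
as a scalar.

\item For $\beta>1$, we cut the square root of the Choi matrix of $\cM$ into about
$\tI_\infty(\cM)$ layers. Each layer can be simulated with some number $k$ of
messages, and its weight is at most a constant times the probability with which
$\cM$ can transmit $k$ messages. This determines $\Delta_\beta$ for a single use, up
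to a logarithmic term, from the coding performance of the two channels. Treating
the first layer separately makes the error vanish below the threshold.

\item For $\beta<1$, we cut the joint state of the output and the environment in a
similar way. A minimax argument turns the result into an operator inequality on the
input system, which survives when inputs are entangled across blocks.

\item When $\beta<1$, the best amount of data to send over $\cN$ depends on the
unknown input. We deal with this by choosing the R\'enyi order afresh for each
block, using a no-regret rule from online learning.
\end{enumerate}

After fixing notation, we carry out these steps in turn. We then derive the
consequences for $\beta=\infty$ and close with some open questions.

\section{Notation and Definitions}\label{sec:notation}

All Hilbert spaces are finite-dimensional, logarithms are binary, and inverses are
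taken on supports. We write $\Vert X\Vert_p$ for the Schatten norm or quasi-norm,
$p\in(0,\infty]$. A test is an operator $0\leq\Lambda\leq I$. With
$\ket{\Gamma}_{RA}=\sum_i\ket{i}_R\ket{i}_A$, the Choi matrix of a completely positive
(CP) map $\Phi$ from $A$ to $B$ is $\Gamma^\Phi_{RB}=\Phi(\ket{\Gamma}\bra{\Gamma})$.
The map is trace non-increasing if and only if $\Tr_B\Gamma^\Phi\leq I$. We write
$\Phi\leq\Phi'$ if $\Phi'-\Phi$ is CP. The constant channel with output $\sigma$ is
$\cR_\sigma$, and the noiseless classical channel with $k$ letters is $\cC_k$.

A \emph{protocol} $\Theta$ is given by a state $\Psi_{T_AT_B}$ and channels
$\mathcal{E}_{A'T_A\to A}$ and $\mathcal{D}_{BT_B\to B'}$. It acts on CP maps by
\begin{equation}
\Theta(\Phi)(X_{A'})=(\mathcal{D}\circ\Phi\circ\mathcal{E})
(X_{A'}\otimes\Psi_{T_AT_B}).
\end{equation}
Protocols can be composed, and they can be mixed by using shared randomness. They
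preserve the order $\leq$ and take constant channels to constant channels. We write
$\Phi\preceq\Phi'$ if $\Phi\leq\Theta(\Phi')$ for some protocol.

Let $P(\cN,k)$ be the supremum of the average success probability over
entanglement-assisted codes with $k$ messages for one use of $\cN$. A shared random
cyclic shift gives every message the same success probability, so that
\begin{equation}
P(\cN,k)=\sup\{p:p\,\cC_k\preceq\cN\}.\label{eq:P}
\end{equation}
This function is non-increasing in $k$, while $kP(\cN,k)$ is non-decreasing.
Product codes give $P(\cN\otimes\cM,kk')\geq P(\cN,k)P(\cM,k')$. A constant channel
has $P(\cN,k)=1/k$.

For positive operators $\tau,\omega$ and $\alpha\in[1/2,\infty]\setminus\{1\}$, let
\begin{equation}
\tD_\alpha(\tau\Vert\omega)\equiv\frac{1}{\ha}\log
\big\Vert\omega^{-\ha/2}\,\tau\,\omega^{-\ha/2}\big\Vert_\alpha,
\end{equation}
with the value $+\infty$ if $\alpha>1$ and $\tau$ is not supported on the support of
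$\omega$. At $\alpha=1$ we use the quantum relative entropy. We need the following
standard properties \cite{MDSFT13,WWY14,FL13,B13}. The divergence obeys data
processing, is additive on tensor products of states, is lower semicontinuous, and
does not increase when $\omega$ increases. It is non-decreasing in $\alpha$ when
$\tau$ is a state, and it is non-decreasing in $\tau$ when $\alpha>1$. For states of
full rank and $\alpha\in[1/2,\infty)$, there are measurements $\mathcal{P}_n$ such that
\cite{MO15,HT16}
\begin{equation}
\lim_{n\to\infty}\frac1n\tD_\alpha\big(\mathcal{P}_n(\tau^{\otimes n})\Vert
\mathcal{P}_n(\omega^{\otimes n})\big)=\tD_\alpha(\tau\Vert\omega).
\label{eq:measured}
\end{equation}

For CP maps, $\tD_\alpha(\Phi\Vert\Phi')$ is the supremum of
$\tD_\alpha(\Phi(\psi)\Vert\Phi'(\psi))$ over states $\psi_{RA}$. Pure states suffice,
and applying the same protocol to both maps cannot increase this quantity. The
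sandwiched R\'enyi mutual information of a channel is
\begin{equation}
\tI_\alpha(\cN)\equiv\min_\sigma\tD_\alpha(\cN\Vert\cR_\sigma),
\qquad\text{and we set}\qquad\varphi_\cN(\ha)\equiv\ha\,\tI_\alpha(\cN).
\end{equation}
Thus $\varphi_\cN$ is defined on $[-1,1]$. We have $\tI_1(\cN)=I(\cN)$ and
\begin{equation}
\tI_\infty(\cN)=\log\min\{\Tr Y:\Gamma^\cN\leq I\otimes Y\}\leq\log(|A||B|).
\label{eq:Imax}
\end{equation}
The minimum over $\sigma$ can be exchanged with the maximum over inputs, so that our
definition agrees with those of \cite{GW15,LX26}. For $\alpha>1$ this is
\cite[Lemma~5]{GW15}. For $\alpha\in[1/2,1)$ it follows from the minimax theorem,
since
$\Tr\{(\Gamma^{1/2}(\rho^{1/\alpha}\otimes\sigma^{-\ha})\Gamma^{1/2})^\alpha\}$, with
$\Gamma=\Gamma^\cN$, is concave in $\sigma$ and convex in $\rho$ \cite{CL08}.

The function $\alpha\mapsto\tI_\alpha(\cN)$ is non-decreasing, strictly positive
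unless $\cN$ is constant, and continuous on $[1/2,\infty]$. Continuity from the left
holds because an increasing limit of lower semicontinuous functions commutes with
the minimum over $\sigma$. Continuity from the right holds because the infimum is
unchanged if $\sigma$ is restricted to full rank, and then Dini's theorem gives
convergence uniformly in the input.

We rely on two substantial earlier results. The first is additivity,
\begin{equation}
\tI_\alpha(\cN\otimes\cM)=\tI_\alpha(\cN)+\tI_\alpha(\cM),
\qquad\alpha\in[1/2,\infty],\label{eq:additive}
\end{equation}
which is \cite[Lemma~6]{GW15} for $\alpha\in(1,\infty)$ and \cite[Theorem~4]{LX26} for
$\alpha\in[1/2,1)$; the other two orders follow by continuity. The second is the
coding theorem \cite{BSST02}: $P(\cN^{\otimes n},\lceil2^{nR}\rceil)\to1$ whenever
$R<I(\cN)$.

\section{Bounding the error of any protocol from below}

The case $\beta=1/2$ of the next inequality appears in \cite{WW19}.

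\begin{lemma}\label{lem:triangle}
For states $\rho,\tau,\omega$ and orders $\alpha\in(1,\infty)$ and
$\beta\in[1/2,\infty]$,
\begin{equation}
\tD_{\alpha\star\beta}(\rho\Vert\omega)\leq\tD_\alpha(\tau\Vert\omega)
+\frac{1}{\ha}\tD_\beta(\rho\Vert\tau).\label{eq:triangle}
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=\alpha\star\beta$. Consider first strictly positive probability
distributions $p,q,w$, with $\beta\notin\{1,\infty\}$. For $\theta=\gamma/\beta$ we have
\begin{equation}
p^\gamma w^{1-\gamma}=(p^\beta q^{1-\beta})^\theta(q^\alpha w^{1-\alpha})^{1-\theta}.
\end{equation}
Sum over outcomes, and apply H\"older's inequality if $\beta>1$ (so that $\theta<1$)
or its reverse if $\beta<1$ (so that $\theta>1$). Taking logarithms and dividing by
$\gamma-1=(\alpha-1)(\beta-1)/(\alpha+\beta-1)$ gives (\ref{eq:triangle}) in both cases.
The orders $\beta=1,\infty$ follow by continuity.

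For states of full rank, apply the classical inequality to the outcomes of the
measurements in (\ref{eq:measured}) for $\tD_\gamma(\rho\Vert\omega)$, and use data
processing on the right-hand side. For general states, apply a weak depolarizing
channel to all three. This does not increase the right-hand side, and the left-hand
side is lower semicontinuous.
\end{proof}

\begin{proposition}\label{prop:converse}
For $\beta\in[1/2,\infty]$ and all $n,m\geq1$,
\begin{equation}
\Delta_\beta(\cN^{\otimes n}\to\cM^{\otimes m})\geq nE_\beta(m/n).
\end{equation}
\end{proposition}

\begin{proof}
Fix $\alpha\in(1,\infty)$ and a protocol $\Theta$, and let $\sigma$ attain
$\tI_\alpha(\cN^{\otimes n})$. Then $\Theta(\cR_\sigma)=\cR_{\sigma'}$ for some
$\sigma'$, and
$\tD_\alpha(\Theta(\cN^{\otimes n})\Vert\cR_{\sigma'})\leq\tI_\alpha(\cN^{\otimes n})$.
Apply Lemma~\ref{lem:triangle} to the outputs of $\cM^{\otimes m}$,
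$\Theta(\cN^{\otimes n})$, and $\cR_{\sigma'}$ on a common input, and maximize over the
input:
\begin{equation}
\tI_{\alpha\star\beta}(\cM^{\otimes m})\leq\tI_\alpha(\cN^{\otimes n})
+\frac1{\ha}\tD_\beta\big(\cM^{\otimes m}\Vert\Theta(\cN^{\otimes n})\big).
\end{equation}
Now use (\ref{eq:additive}). The endpoints $\alpha=1,\infty$ follow by continuity.
\end{proof}

This proof applies to every superchannel that takes constant channels to constant
channels. Non-signalling assistance therefore improves neither the exponent nor the
threshold in Theorem~\ref{thm:main}.

\section{Sequential protocols for coding and for simulation}

For a channel $\cM$ and a number $c\geq1$, define
\begin{equation}
\delta_\cM(c)\equiv\min\left\{\Vert\Tr_BX\Vert_\infty:X,Y\geq0,\
\Gamma^\cM\leq X+I\otimes Y,\ \Tr Y\leq c\right\}.
\end{equation}
Roughly, this is the weight of the part of $\cM$ that carries more than $\log c$
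bits. It is at most one, it is non-increasing in $c$, and by (\ref{eq:Imax}) it
vanishes when $\log c\geq\tI_\infty(\cM)$.

The first lemma rounds the meta-converse of Matthews and Wehner \cite{MW14} to a
position-based code \cite{AJW19}. The approach, including the padding of the test, is
that of Oufkir and Berta \cite{OB24}. They analyzed a sequential decoder for
measurement channels and obtained a dimension-dependent factor for general channels.

\begin{lemma}\label{lem:coding}
For every channel $\cM$, number $c\geq1$, and integer $k\geq1$,
\begin{equation}
P(\cM,k)\geq\tfrac14\min\{\delta_\cM(c),c/k\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma^\cM$. Semidefinite programming duality, with both programs strictly
feasible, gives
\begin{align}
S&\equiv\max\{\Tr\Lambda\Gamma:0\leq\Lambda\leq\rho_R\otimes I_B,\
\Tr_R\Lambda\leq I/k,\ \rho\text{ a state}\}\\
&=\min\{\Vert\Tr_BX\Vert_\infty+\Tr Y/k:X,Y\geq0,\ \Gamma\leq X+I\otimes Y\}.
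\end{align}
Distinguishing the cases $\Tr Y\leq c$ and $\Tr Y>c$ shows that
$S\geq\min\{\delta_\cM(c),c/k\}$.

Take optimal $\Lambda$ and $\rho$, and define the test
$T=\rho^{-1/2}\Lambda\rho^{-1/2}$ and the operator
\begin{equation}
F=I-\tfrac12\left[T+I_R\otimes(I/k-\Tr_R\Lambda)\right].
\end{equation}
Then $0\leq F\leq I-T/2$, so that $F^2+T/2\leq I$. For
$\ket{\psi}_{RA}=\rho_R^{1/2}\ket{\Gamma}$ we have
\begin{equation}
\Tr\{T\cM(\psi)\}=S,\qquad
\bra{\psi}F_{RB}\ket{\psi}=\left(1-\tfrac1{2k}\right)I_B.\label{eq:scalar}
\end{equation}
The parties share $k$ copies of $\psi$, with Bob holding $R_1,\dots,R_k$. To send $j$,
Alice feeds $A_j$ into the channel. For $i=1,2,\dots,k$, Bob applies to $R_iB$ an
instrument with Kraus operators $\sqrt{T/2}$ (announce $i$), $F$ (continue), and
$(I-F^2-T/2)^{1/2}$ (give up).

The probability that he announces $j$ is the squared norm of
$\sqrt{T_j/2}\,F_{j-1}\cdots F_1$ applied to a purification of the state. Projecting
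the pairs $R_iA_i$ with $i<j$ onto $\ket{\psi}$ can only decrease this norm. Each of
these pairs is touched by $F_i$ alone, so the projection replaces $F_i$ by the scalar
in (\ref{eq:scalar}). The probability is therefore at least
\begin{equation}
\left(1-\tfrac1{2k}\right)^{2(j-1)}\tfrac S2\geq
\left(1-\tfrac{j-1}k\right)\tfrac S2,
\end{equation}
and its average over $j$ is at least $S/4$.
\end{proof}

The second lemma is a form of rejection sampling from shared purifications, an idea
used in \cite{JRS05,ADJ17}. We need its conclusion as an inequality between CP maps.

\begin{lemma}\label{lem:sim}
Let $\Phi$ be a trace non-increasing CP map with $\Gamma^\Phi\leq c\,I\otimes\sigma$ for
a state $\sigma$. For every integer $k\geq1$ and every $\eta\in(0,1]$,
\begin{equation}
\left(1-\eta/2\right)\big(1-e^{-2\eta k/(c+1)}\big)\,\Phi\preceq\cC_k.
\end{equation}
In particular, $\frac14\Phi\preceq\cC_k$ if $c\leq3k/2$, and
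$(1-\varepsilon)\Phi\preceq\cC_k$ if $\varepsilon\in(0,1)$ and
$k\geq(c+1)/\varepsilon^2$.
\end{lemma}

\begin{proof}
Put $d=c+1$. Adding $(I-\Tr_B\Gamma^\Phi)\otimes\sigma$ to the Choi matrix gives a
channel $\Phi'\geq\Phi$ with $\Gamma^{\Phi'}\leq d\,I\otimes\sigma$. We may restrict $B$ to
the support of $\sigma=\sum_b\sigma_b\ket{b}\bra{b}$. Let $V:A\to BE$ be a Stinespring
isometry of $\Phi'$, let $\ket{\sigma}_{BB'}=\sum_b\sqrt{\sigma_b}\ket{b}\ket{b}$, and
define $K:AB'\to E$ by
\begin{equation}
K\ket{a}\ket{b}=(d\sigma_b)^{-1/2}\bra{b}_BV\ket{a}.
\end{equation}
The matrix $K^\dag K$ is the transpose of
$d^{-1}\sigma^{-1/2}\Gamma^{\Phi'}\sigma^{-1/2}$, so that $K^\dag K\leq I$. Moreover,
\begin{equation}
K\ket{\sigma}_{BB'}=V/\sqrt d,\qquad\bra{\sigma}K^\dag K\ket{\sigma}=I_A/d.
\end{equation}
With $F=I-\eta K^\dag K$ and $\theta=2\eta-\eta^2$, we have
$F^2+\theta K^\dag K=I-\eta^2[K^\dag K-(K^\dag K)^2]\leq I$.

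The parties share $k$ copies of $\ket{\sigma}$, with Bob holding $B_1,\dots,B_k$. For
$j=1,2,\dots,k$, Alice applies to $AB'_j$ an instrument with Kraus operators
$\sqrt\theta K$ (send $j$), $F$ (continue), and a third operator completing it (give
up). If she gives up or runs out of copies, she sends $1$. On receiving $j$, Bob
outputs $B_j$.

Success in round $j$ contributes a CP map in which $E$ and all of the other pairs are
traced out. Keeping only the term of this partial trace in which the other pairs are
in the state $\ket{\sigma}$ gives a smaller CP map, namely
$(\theta/d)(1-\eta/d)^{2(j-1)}\Phi'$. The sum of these coefficients is
\begin{equation}
\frac\theta d\cdot\frac{1-(1-\eta/d)^{2k}}{1-(1-\eta/d)^2}
\geq\frac{\theta}{2\eta}\big(1-e^{-2\eta k/d}\big).
\end{equation}
For the two special cases, take $\eta=1$ and use $\frac12(1-e^{-4/5})>\frac14$, or take
$\eta=\varepsilon$ and use $e^{-2/\varepsilon}\leq\varepsilon/2$.
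\end{proof}

\section{A layer decomposition for orders above one}

Throughout this section, fix a channel $\cN$ and an order $\beta\in(1,\infty]$, and let
$t=\hb\in(0,1]$. For a CP map $\Phi$ between any two systems, define
\begin{equation}
v(\Phi)\equiv\inf_\Theta2^{t\tD_\beta(\Phi\Vert\Theta(\cN))}.
\end{equation}
This is finite, because Bob can output a maximally mixed state. For a channel,
$v(\cM)=2^{t\Delta_\beta(\cN\to\cM)}$. If $\cN$ is constant, then
$v(\cM)=2^{\varphi_\cM(t)}$.

\begin{lemma}\label{lem:v}
The function $v$ is positively homogeneous and subadditive, and
$v(\Phi)\leq v(\Phi')$ whenever $\Phi\preceq\Phi'$. Furthermore, $v(\cR_\sigma)=1$ and
$v(\cC_k)=P(\cN,k)^{-t}$.
\end{lemma}

\begin{proof}
Homogeneity and the value on constant channels are immediate. If
$\Phi\leq\Theta'(\Phi')$, then
\begin{equation}
\tD_\beta(\Phi\Vert\Theta'\Theta(\cN))\leq
\tD_\beta(\Theta'(\Phi')\Vert\Theta'\Theta(\cN))\leq
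\tD_\beta(\Phi'\Vert\Theta(\cN)),
\end{equation}
which proves monotonicity. For subadditivity, suppose that $\Theta_i$ achieves a value
at most $a_i>0$ for $\Phi_i$, where $i=1,2$, and run $\Theta_i$ with probability
$q_i=a_i/(a_1+a_2)$. Apply data processing to the channel that forgets the label $i$ in
the direct sums $\bigoplus_i\Phi_i(\psi)$ and $\bigoplus_iq_i\Theta_i(\cN)(\psi)$. This
gives
\begin{equation}
v(\Phi_1+\Phi_2)\leq\big(q_1^{1-\beta}a_1^\beta+q_2^{1-\beta}a_2^\beta\big)^{1/\beta}
=a_1+a_2,
\end{equation}
where the middle expression reads $\max_ia_i/q_i$ if $\beta=\infty$.

If $p\,\cC_k\leq\Theta(\cN)$, then
$\tD_\beta(\cC_k\Vert\Theta(\cN))\leq\tD_\infty(\cC_k\Vert\Theta(\cN))\leq-\log p$. In the
other direction, input a uniformly random letter, keep a copy of it, and test whether
the output agrees with the copy. The channel $\cC_k$ always passes, and $\Theta(\cN)$
passes with probability at most $P(\cN,k)$. Hence the divergence is at least
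$-\log P(\cN,k)$.
\end{proof}

\begin{lemma}\label{lem:split}
If $G,X,X'\geq0$ and $G\leq X+X'$, then $G^{1/2}=U+U'$ with $UU^\dag\leq X$ and
$U'U'^\dag\leq X'$.
\end{lemma}

\begin{proof}
With $H=X+X'$, take $U=XH^{-1}G^{1/2}$ and $U'=X'H^{-1}G^{1/2}$. Then
$UU^\dag\leq XH^{-1}X\leq X$, and likewise for $U'$.
\end{proof}

The next proof takes differences of such splittings at successive scales, as in the
fundamental lemma of real interpolation theory \cite{BL76}.

\begin{proposition}\label{prop:layers}
Let $\cM$ be a channel, let $L=\lceil\tI_\infty(\cM)\rceil$, and for $c\geq1$ let
\begin{equation}
Z(c)\equiv\sup_{k\geq c}\frac{P(\cM,k)}{P(\cN,k)^t}.
\end{equation}
Then
\begin{equation}
Z(1)\leq v(\cM)\leq(12L+1)^2Z(1).\label{eq:oneshot}
\end{equation}
Furthermore, for $c\geq1$, $\varepsilon\in(0,1)$, and
$k_*=\lceil(c+1)/\varepsilon^2\rceil$,
\begin{equation}
\sqrt{v(\cM)}\leq\frac{1+\sqrt{8P(\cM,\lceil c\rceil)}}
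{\sqrt{(1-\varepsilon)P(\cN,k_*)^t}}+12L\sqrt{Z(c)}.\label{eq:refined}
\end{equation}
\end{proposition}

\begin{proof}
The lower bound in (\ref{eq:oneshot}) follows from (\ref{eq:P}) and Lemma~\ref{lem:v}.
For the upper bounds, identify CP maps with their Choi matrices, and define for an
operator $W$ on $RB$
\begin{equation}
\Vert W\Vert_v^2=v(WW^\dag),\qquad
\Vert W\Vert_{\mathrm w}^2=\Vert\Tr_BWW^\dag\Vert_\infty,\qquad
\Vert W\Vert_{\mathrm c}^2=\min\{\Tr Y:WW^\dag\leq I\otimes Y\}.
\end{equation}
Each right-hand side is a monotone, positively homogeneous, subadditive function of
$WW^\dag$. So all three quantities obey the triangle inequality, as one sees by
optimizing over $q\in(0,1)$ in
\begin{equation}
(W+W')(W+W')^\dag\leq\tfrac1qWW^\dag+\tfrac1{1-q}W'W'^\dag.
\end{equation}

Write $\Gamma=\Gamma^\cM$, and for $i=0,\dots,L$ let $c_i=2^ic$ and
$\delta_i=\delta_\cM(c_i)$. Lemma~\ref{lem:split} gives $\Gamma^{1/2}=U_i+U'_i$ with
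$\Vert U_i\Vert_{\mathrm w}^2\leq\delta_i$ and $\Vert U'_i\Vert_{\mathrm c}^2\leq c_i$.
Since $\delta_L=0$, we have $U_L=0$, and therefore
\begin{equation}
\Gamma^{1/2}=U'_0+\sum_{i=0}^{L-1}W_i,\qquad
W_i\equiv U_i-U_{i+1}=U'_{i+1}-U'_i.\label{eq:layers}
\end{equation}
The two expressions for $W_i$ show that
\begin{equation}
\Vert W_i\Vert_{\mathrm w}^2\leq4\delta_i,\qquad
\Vert W_i\Vert_{\mathrm c}^2\leq(1+\sqrt2)^2c_i\leq6c_i.
\end{equation}
If $\delta_i=0$, then $W_i=0$. Otherwise let $k_i=\lceil c_i/\delta_i\rceil$. Then
$c\leq k_i\leq2c_i/\delta_i$, and Lemma~\ref{lem:coding} gives
\begin{equation}
\delta_i\leq8P(\cM,k_i).\label{eq:weight}
\end{equation}
The map with Choi matrix $W_iW_i^\dag/(4\delta_i)$ is trace non-increasing, and this
matrix is at most $\frac32k_i\,I\otimes\sigma$ for some state $\sigma$. By
Lemma~\ref{lem:sim}, $W_iW_i^\dag\preceq16\delta_i\,\cC_{k_i}$. Hence
\begin{equation}
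\Vert W_i\Vert_v^2\leq128\,P(\cM,k_i)P(\cN,k_i)^{-t}\leq12^2Z(c),
\end{equation}
and (\ref{eq:layers}) yields $\sqrt{v(\cM)}\leq\Vert U_0'\Vert_v+12L\sqrt{Z(c)}$.

It remains to bound the first layer. If $c=1$, then $U'_0U_0'^\dag$ is dominated by a
constant channel, so $\Vert U'_0\Vert_v^2\leq1\leq Z(1)$. This proves
(\ref{eq:oneshot}). For general $c$, we have
$\Vert U'_0\Vert_{\mathrm w}\leq1+\sqrt{\delta_0}$, and
$\delta_0\leq8P(\cM,\lceil c\rceil)$ by (\ref{eq:weight}). Lemma~\ref{lem:sim} gives
$(1-\varepsilon)U'_0U_0'^\dag\preceq(1+\sqrt{\delta_0})^2\,\cC_{k_*}$, which proves
(\ref{eq:refined}).
\end{proof}

With a constant channel as the source, (\ref{eq:oneshot}) becomes
\begin{equation}
\sup_kk^sP(\cM,k)\leq2^{\varphi_\cM(s)}\leq(12L+1)^2\sup_kk^sP(\cM,k),
\qquad s\in[0,1],\label{eq:arimoto}
\end{equation}
the case $s=0$ being trivial. The first inequality is the one-shot bound behind
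(\ref{eq:GW}), and the second shows that it is nearly tight for some $k$. From this we
recover the theorem of Li and Yao \cite{LY24}, with the uniformity in $k$ that we need.

\begin{lemma}\label{lem:uniform}
For every channel $\cN$, the function $\varphi_\cN$ is convex on $[0,1]$, and
\begin{equation}
2^{-o(n)}\min_{s\in[0,1]}2^{n\varphi_\cN(s)}k^{-s}\leq P(\cN^{\otimes n},k)
\leq\min_{s\in[0,1]}2^{n\varphi_\cN(s)}k^{-s},
\end{equation}
where the term $o(n)$ does not depend on $k\geq1$.
\end{lemma}

\begin{proof}
The upper bound follows from (\ref{eq:arimoto}) and (\ref{eq:additive}). For $R\geq0$,
let $e_n(R)=-\frac1n\log P(\cN^{\otimes n},\lceil2^{nR}\rceil)$. Product codes and Fekete's
lemma show that $e(R)=\lim_ne_n(R)=\inf_ne_n(R)$ exists and is midpoint convex. Both
$e(R)$ and $R-e(R)$ are non-decreasing, so $e$ is convex with slopes in $[0,1]$. Also
$R-e(R)\leq\varphi_\cN(1)$.

The functions $e_n$ are monotone and $e$ is continuous, so the convergence is uniform
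on bounded intervals. For $R\geq R_0$, the monotonicity of $kP(\cN^{\otimes n},k)$ gives
\begin{equation}
0\leq e_n(R)-e(R)\leq e_n(R_0)-e(R_0)+\big[(R-e(R))-(R_0-e(R_0))\big]+\tfrac1n.
\end{equation}
The bracket is uniformly small for large $R_0$, because $R-e(R)$ is monotone and
bounded. So the convergence is uniform on $[0,\infty)$. Now apply (\ref{eq:arimoto}) to
$\cN^{\otimes n}$, for which $L=O(n)$, to obtain
$\varphi_\cN(s)=\sup_{R\geq0}[sR-e(R)]$ on $[0,1]$. Thus $\varphi_\cN$ is convex, and
Legendre duality gives $e(R)=\max_{s\in[0,1]}[sR-\varphi_\cN(s)]$.
\end{proof}

\section{Tests on the output and environment for orders below one}

When $\beta<1$, a simulation need only overlap with the target, and it pays to aim at a
part of the target that carries unusually little information. We locate such parts by
means of tests on the output and the environment. Say that a test $\Lambda_{BE}$ has
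\emph{cost at most $k$} if there is a full-rank state $\sigma_B$ such that
\begin{equation}
\Tr_B\{\sigma^{-1/2}\Lambda\sigma^{-1/2}\}\leq kI_E.\label{eq:cost}
\end{equation}
A tensor product of tests has cost at most the product of their costs.

\begin{lemma}\label{lem:tests}
Let $\cM$ be a channel with Stinespring isometry $V:A\to BE$, let $u\in[0,1]$, and let
$J=\lceil\log(2|B|^2)\rceil$. There are tests $\Lambda_1,\dots,\Lambda_J$, with
$\Lambda_j$ of cost at most $2^j$, such that
\begin{equation}
\sum_{j=1}^J2^{-ju}\,V^\dag\Lambda_jV\geq\frac{2^{\varphi_\cM(-u)}}{24J^2}\,I_A.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=1/(1+u)$, so that $\hat\gamma=-u$. Let $\sigma$ be the average of the maximally
mixed state and a state attaining $\tI_\gamma(\cM)$. Then
\begin{equation}
\tD_\gamma(\cM\Vert\cR_\sigma)\leq\tI_\gamma(\cM)+1,\qquad\Tr\sigma^{-1}\leq2^J.
\end{equation}
Let $\mathsf T_j$ be the compact convex set of tests that satisfy (\ref{eq:cost}) for this
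$\sigma$ and $k=2^j$. Since $I\in\mathsf T_J$, the case $u=0$ is clear, and we assume $u>0$.
Fix an input state $\rho$, let $\ket{\omega}_{RBE}$ be the result of applying $V$ to a
purification of it, and put $p_j=\max_{\Lambda\in\mathsf T_j}\Tr\Lambda\omega_{BE}$. By the
minimax theorem for bilinear functions, it suffices to prove for each $\rho$ that
\begin{equation}
\sum_{j=1}^J2^{-ju}p_j\geq\frac{2^{\varphi_\cM(-u)}}{24J^2}.\label{eq:goal}
\end{equation}

We first show that for every full-rank state $\tau_E$, the operator
$S=\sigma^{-1}\otimes\tau$ satisfies
\begin{equation}
\big\Vert S^{-u/2}\omega_{BE}S^{-u/2}\big\Vert_{1/(1-u)}\geq\tfrac12\,2^{\varphi_\cM(-u)}.
\label{eq:dual}
\end{equation}
This is one direction of a duality relation of Hayashi and Tomamichel \cite{HT16}. Let
$\ket{x}=S^{-u/2}\ket{\omega}$ and $\ket{y}=(\omega_R\otimes\sigma)^{u/2}\ket{\omega}$.
Complementary marginals of a vector have the same non-zero spectrum, so two uses of
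H\"older's inequality give
\begin{equation}
\Vert x_{BE}\Vert_{1/(1-u)}=\Vert x_R\Vert_{1/(1-u)}\geq\Tr\omega_R^ux_R
=\Tr\tau^{-u}y_E\geq\Vert y_E\Vert_\gamma=\Vert y_{RB}\Vert_\gamma.
\end{equation}
The last quantity equals $2^{-u\tD_\gamma(\omega_{RB}\Vert\omega_R\otimes\sigma)}$, and
(\ref{eq:dual}) follows.

Next we choose $\tau$ so as to bound the same norm from above. By semidefinite
programming duality, for $j=0,\dots,J$,
\begin{equation}
p_j=\min\{\Tr X+2^j\Tr Y:X,Y\geq0,\ \omega_{BE}\leq X+\sigma^{-1}\otimes Y\}.
\end{equation}
Let $(X_j,Y_j)$ be optimal. Since $p_J=1$, we can take $(X_J,Y_J)=(\omega_{BE},0)$. We can
also take $X_0=0$, because every positive operator satisfies
$X_{BE}\leq\sigma^{-1}\otimes X_E$. (For $X=\ket{z}\bra{z}$ this amounts to
$\bra{z}\sigma\otimes X_E^{-1}\ket{z}\leq\Tr\sigma=1$, and the general case follows by
summing.) Averaging the normalized non-zero operators among $Y_0,\dots,Y_{J-1}$ with the
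maximally mixed state gives a full-rank state $\tau$ such that
$Y_j\leq(J+1)2^{-j}p_j\tau$ for all $j$.

By Lemma~\ref{lem:split}, $\omega_{BE}^{1/2}=U_j+U'_j$ with $\Tr U_jU_j^\dag\leq p_j$ and
$U'_jU_j'^\dag\leq(J+1)2^{-j}p_jS$, and with $U_0=U'_J=0$. Hence
$\omega_{BE}^{1/2}=\sum_{j=1}^JW_j$, where $W_j=U_j-U_{j-1}=U'_{j-1}-U'_j$. Since
$p_{j-1}\leq p_j$,
\begin{equation}
\Tr W_jW_j^\dag\leq4p_j,\qquad W_jW_j^\dag\leq6(J+1)2^{-j}p_j\,S.
\end{equation}
If $0\leq G\leq aS$, then
$\Vert S^{-u/2}GS^{-u/2}\Vert_{1/(1-u)}\leq(\Tr G)^{1-u}a^u$; this is the inequality
$\tD_{1/(1-u)}\leq\tD_\infty$ for the state $G/\Tr G$. Therefore
$\Vert S^{-u/2}W_j\Vert^2_{2/(1-u)}\leq6(J+1)2^{-ju}p_j$. The triangle and
Cauchy--Schwarz inequalities now give
\begin{equation}
\big\Vert S^{-u/2}\omega_{BE}S^{-u/2}\big\Vert_{1/(1-u)}
=\big\Vert S^{-u/2}\omega_{BE}^{1/2}\big\Vert^2_{2/(1-u)}
\leq6J(J+1)\sum_{j=1}^J2^{-ju}p_j.
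\end{equation}
Together with (\ref{eq:dual}), this proves (\ref{eq:goal}).
\end{proof}

An operator inequality of this type yields a single protocol that works for all inputs.

\begin{lemma}\label{lem:overlap}
Let $\beta\in[1/2,1)$, let $\cN$ and $\cM$ be channels, and let $V$ be a Stinespring
isometry of $\cM$. Suppose that $\Lambda_1,\dots,\Lambda_Q$ are tests, that $\Lambda_q$ has
cost at most the integer $k_q\geq1$, and that for some $w>0$,
\begin{equation}
H\equiv\sum_{q=1}^QP(\cN,k_q)^{|\hb|}\,V^\dag\Lambda_qV\geq wI.
\end{equation}
Then $|\hb|\,\Delta_\beta(\cN\to\cM)\leq\log(8Q^3/w)$.
\end{lemma}

\begin{proof}
Put $a_q=P(\cN,k_q)^{|\hb|}$ and $K_q=\sqrt{a_qw}\,\Lambda_q^{1/2}VH^{-1}$, so that
$K_q^\dag K_q\leq wH^{-1}\leq I$. The operators $W_q=\Lambda_q^{1/2}K_q$ from $A$ to $BE$
satisfy
\begin{equation}
W_qW_q^\dag\leq\Lambda_q,\qquad\sum_q\sqrt{a_q}\,V^\dag W_q=\sqrt w\,I.\label{eq:Wq}
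\end{equation}
The map $\Phi_q=\Tr_E\{W_q(\cdot)W_q^\dag\}$ is trace non-increasing. Let $\sigma_q$ be the
state in (\ref{eq:cost}) for $\Lambda_q$. The vector $\sigma_q^{-1/2}W_q\ket{\Gamma}$ has a
marginal on $E$ that is at most $k_qI$, and so the same holds for its marginal on $RB$.
That is, $\Gamma^{\Phi_q}\leq k_qI\otimes\sigma_q$. Lemma~\ref{lem:sim} and (\ref{eq:P}) give
$\frac18P(\cN,k_q)\Phi_q\preceq\cN$. Choosing $q$ uniformly at random produces one protocol
$\Theta$ such that
\begin{equation}
\Theta(\cN)\geq\frac{P(\cN,k_q)}{8Q}\,\Phi_q\qquad\text{for every }q.\label{eq:mix}
\end{equation}

Let $\psi_{RA}$ be a pure input. By (\ref{eq:Wq}), some $q$ satisfies
$a_q|\bra{\psi}V^\dag W_q\ket{\psi}|^2\geq w/Q^2$. Write $\rho=\cM(\psi)$ and
$\tau=\Phi_q(\psi)$. Uhlmann's theorem, H\"older's inequality, and $\Tr\tau\leq1$ give
\begin{equation}
|\bra{\psi}V^\dag W_q\ket{\psi}|^2\leq\Vert\rho^{1/2}\tau^{1/2}\Vert_1^2
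\leq\Vert\rho^{1/2}\tau^{|\hb|/2}\Vert_{2\beta}^2=2^{-|\hb|\tD_\beta(\rho\Vert\tau)}.
\end{equation}
Using (\ref{eq:mix}) and $|\hb|\leq1$, we conclude that
\begin{equation}
2^{-|\hb|\tD_\beta(\rho\Vert\Theta(\cN)(\psi))}\geq\frac{a_q}{8Q}\,
2^{-|\hb|\tD_\beta(\rho\Vert\tau)}\geq\frac w{8Q^3}.
\end{equation}
\end{proof}

\section{Final steps for the conversion theorem}

Fix channels $\cN$ and $\cM$ and a rate $r>0$. Write $m=\lfloor rn\rfloor$ and
\begin{equation}
\Delta_{\beta,n}\equiv\Delta_\beta(\cN^{\otimes n}\to\cM^{\otimes m}).
\end{equation}

\begin{lemma}\label{lem:above}
Let $\beta\in(1,\infty]$. Then $\Delta_{\beta,n}\leq nE_\beta(r)+o(n)$. If $\cM$ is not
constant and $r<R_\beta(\cN\to\cM)$, then $\Delta_{\beta,n}\to0$.
\end{lemma}

\begin{proof}
Let $t=\hb$. We apply Proposition~\ref{prop:layers} to $\cN^{\otimes n}$ and
$\cM^{\otimes m}$, for which $L=O(n)$. Given $k$, let $s=\ha$ attain the minimum in
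Lemma~\ref{lem:uniform} for $\cN$. Use the lower bound of that lemma for $\cN$, and its
upper bound for $\cM$ at the point $st$. The powers of $k$ cancel:
\begin{equation}
\log\frac{P(\cM^{\otimes m},k)}{P(\cN^{\otimes n},k)^t}\leq
nts\left[r\tI_{\alpha\star\beta}(\cM)-\tI_\alpha(\cN)\right]+o(n).\label{eq:ratio}
\end{equation}
The first claim now follows from (\ref{eq:oneshot}).

Suppose that $r<R_\beta\equiv R_\beta(\cN\to\cM)$. Then the bracket in (\ref{eq:ratio}) is at
most $-\kappa$ for every $\alpha$, where $\kappa=(R_\beta-r)I(\cM)>0$. In particular, we can
choose $R_0$ with $rI(\cM)<R_0<I(\cN)$. By continuity at order one, there is
$s_0\in(0,1]$ such that $\kappa'\equiv R_0-r\varphi_\cM(s_0t)/(s_0t)>0$.
Lemma~\ref{lem:uniform} gives
\begin{equation}
P(\cM^{\otimes m},k)\leq\big(2^{n(R_0-\kappa')}/k\big)^{s_0t}.\label{eq:tail}
\end{equation}
Take $c=2^{nR_0}$ and $\varepsilon=1/n$ in (\ref{eq:refined}). The first term there tends to
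one, by (\ref{eq:tail}) and the coding theorem for $\cN$.

For the second term, let $s_1=s_0\kappa'/(2R_0)\leq s_0/2$, and consider any $k\geq c$ with
its minimizer $s$. If $s\geq s_1$, then (\ref{eq:ratio}) is at most $-nts_1\kappa+o(n)$. If
$s<s_1$, then $P(\cN^{\otimes n},k)\geq2^{-o(n)}k^{-s_1}$, and by (\ref{eq:tail}) the
left-hand side of (\ref{eq:ratio}) is at most
\begin{equation}
nts_0(R_0-\kappa')-t(s_0-s_1)\log k+o(n)\leq-nts_0\kappa'/2+o(n).
\end{equation}
So $Z(c)$ decays exponentially, and the right-hand side of (\ref{eq:refined}) tends to one.
Since $\Delta_{\beta,n}\geq0$, we have $\Delta_{\beta,n}\to0$.
\end{proof}

For orders below one, we apply Lemma~\ref{lem:tests} to many blocks. The value of $s$ that
is relevant in Lemma~\ref{lem:uniform} depends on the total cost of all the blocks, whereas
the parameter $u$ for a block has to be fixed before we sum over its cost. The following
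lemma resolves this conflict. It is the standard ``follow the regularized leader'' bound
\cite{CBL06}, and we use it in the spirit of Blackwell's approachability theorem \cite{B56}.

\begin{lemma}\label{lem:regret}
Let $g$ be continuous and convex on $[0,1]$, and let $b,J\geq1$ be integers. There is a rule
that chooses $s_i\in[0,1]$ as a function of $j_1,\dots,j_{i-1}$ such that, for all
$j_1,\dots,j_b\in\{1,\dots,J\}$,
\begin{equation}
\max_{s\in[0,1]}\sum_{i=1}^b[sj_i-g(s)]\leq\sum_{i=1}^b[s_ij_i-g(s_i)]+J^2\sqrt b.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_i=j_1+\dots+j_i$ and
$G_i(y)=\max_{s\in[0,1]}[sy-ig(s)-\sqrt b\,s^2/2]$. Choose $s_i$ to attain $G_i(y_{i-1})$.
The function being maximized is $\sqrt b$-strongly concave, so
\begin{equation}
G_i(y_i)\leq G_i(y_{i-1})+s_ij_i+\frac{j_i^2}{2\sqrt b}
\leq G_{i-1}(y_{i-1})-g(s_i)+s_ij_i+\frac{J^2}{2\sqrt b}.
\end{equation}
Sum over $i$, and use $G_0(0)=0$ and $G_b(y_b)\geq\max_s[sy_b-bg(s)]-\sqrt b/2$.
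\end{proof}

\begin{lemma}\label{lem:below}
Let $\beta\in[1/2,1)$. Then $\Delta_{\beta,n}\leq nE_\beta(r)+o(n)$.
\end{lemma}

\begin{proof}
Fix a block size $\ell$, and let $b=\lceil m/\ell\rceil$ and $r_n=b\ell/n$, so that
$r_n\to r$. It suffices to simulate $b$ copies of $\cM^{\otimes\ell}$, because surplus uses
can be discarded. Let $V$ be a Stinespring isometry of $\cM^{\otimes\ell}$, and let
$J=O(\ell)$ be the corresponding number in Lemma~\ref{lem:tests}. For each $s\in[0,1]$, let
$\Lambda^{(s)}_1,\dots,\Lambda^{(s)}_J$ be the tests given by that lemma for $u=s|\hb|$. Put
$g=(n/b)\varphi_\cN$. With $s=\ha$, additivity gives
\begin{equation}
|\hb|g(s)+\varphi_{\cM^{\otimes\ell}}(-s|\hb|)
=-\frac{n|\hb|}b\,s\left[r_n\tI_{\alpha\star\beta}(\cM)-\tI_\alpha(\cN)\right]
\geq-\frac{n|\hb|}bE_\beta(r_n).
\end{equation}
Hence the following bound holds with the same constant for every $s$:
\begin{equation}
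\sum_{j=1}^J2^{-|\hb|(sj-g(s))}V^\dag\Lambda_j^{(s)}V\geq\mu I,\qquad
\mu\equiv\frac{2^{-n|\hb|E_\beta(r_n)/b}}{24J^2}.\label{eq:block}
\end{equation}

For a sequence $\mathbf j\in\{1,\dots,J\}^b$, let $s_1,\dots,s_b$ be chosen as in
Lemma~\ref{lem:regret}. The test $\Lambda_{\mathbf j}=\bigotimes_i\Lambda^{(s_i)}_{j_i}$ has
cost at most $k_{\mathbf j}=2^{j_1+\dots+j_b}$. By Lemmas~\ref{lem:uniform}
and~\ref{lem:regret}, uniformly in $\mathbf j$,
\begin{equation}
P(\cN^{\otimes n},k_{\mathbf j})\geq2^{-o(n)}\prod_{i=1}^b2^{-(s_ij_i-g(s_i))}.
\end{equation}
It follows that
\begin{align}
\sum_{\mathbf j}P(\cN^{\otimes n},k_{\mathbf j})^{|\hb|}\,
(V^{\otimes b})^\dag\Lambda_{\mathbf j}V^{\otimes b}
&\geq2^{-o(n)}\sum_{\mathbf j}\bigotimes_{i=1}^b
2^{-|\hb|(s_ij_i-g(s_i))}V^\dag\Lambda_{j_i}^{(s_i)}V\\
&\geq2^{-o(n)}\mu^bI.
\end{align}
In the last step we sum over $j_b$, then over $j_{b-1}$, and so on, using (\ref{eq:block})
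each time. This is allowed because all of the factors are positive and $s_i$ depends only on
the earlier indices. Lemma~\ref{lem:overlap} with $Q=J^b$ now gives
\begin{equation}
\limsup_{n\to\infty}\frac{\Delta_{\beta,n}}n\leq E_\beta(r)
+\frac{r\log(24J^5)}{\ell\,|\hb|}.
\end{equation}
The last term vanishes as $\ell\to\infty$.
\end{proof}

We have now assembled everything needed for the main theorem.

\begin{theorem}[R\'enyi reverse Shannon theorem]\label{thm:main}
Let $\cN$ and $\cM$ be finite-dimensional quantum channels, let $\beta\in[1/2,\infty]$, and
let $r>0$. The entanglement-assisted conversion error (\ref{eq:Delta}) satisfies
\begin{equation}
\lim_{n\to\infty}\frac1n\Delta_\beta\big(\cN^{\otimes n}\to\cM^{\otimes\lfloor rn\rfloor}\big)
=\max_{\alpha\in[1,\infty]}\ha\left[r\,\tI_{\alpha\star\beta}(\cM)-\tI_\alpha(\cN)\right].
\end{equation}
If $\cM$ is not constant, then this limit is positive for $r>R_\beta(\cN\to\cM)$, and the error
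itself tends to zero for $r<R_\beta(\cN\to\cM)$, where $R_\beta$ is given by (\ref{eq:R}).
\end{theorem}

\begin{proof}
Proposition~\ref{prop:converse} gives the lower bound on the limit, and
Lemmas~\ref{lem:above} and~\ref{lem:below} give the upper bound for $\beta\neq1$. For
$\beta=1$, use $\Delta_{1,n}\leq\Delta_{\beta',n}$ and
$E_{\beta'}(r)\leq E_1(r)+r[\tI_{\beta'}(\cM)-I(\cM)]$, and let $\beta'\searrow1$.

If $r>R_\beta$, the bracket in (\ref{eq:E}) is positive for some $\alpha$, and by continuity we
can take $\alpha>1$. So $E_\beta(r)>0$. If $r<R_\beta$ and $\beta>1$, the error vanishes by
Lemma~\ref{lem:above}. For $\beta\leq1$, the ratio in (\ref{eq:R}) is non-decreasing in
$\alpha$, so $R_\beta=I(\cN)/I(\cM)$. Then $r<R_\beta$ implies
$r<I(\cN)/\tI_{\beta'}(\cM)\leq R_{\beta'}$ for some $\beta'>1$, and
$\Delta_{\beta,n}\leq\Delta_{\beta',n}\to0$.
\end{proof}

\section{Completeness of the sandwiched R\'enyi mutual informations}

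Since $\Delta_\infty(\cN\to\cM)=-\log\sup\{\lambda:\lambda\cM\preceq\cN\}$ and
$\alpha\star\infty=\alpha$, the case $\beta=\infty$ of Theorem~\ref{thm:main} has the following
immediate consequence.

\begin{corollary}\label{cor:complete}
For channels $\cN$ and $\cM$, we have $2^{-o(n)}\cM^{\otimes n}\preceq\cN^{\otimes n}$ if and only
if $\tI_\alpha(\cM)\leq\tI_\alpha(\cN)$ for all $\alpha\in[1,\infty]$. If $\cM$ is not constant,
then simulations of the form (\ref{eq:strong}) exist at every rate below (\ref{eq:Rinfty}) and at
no rate above it.
\end{corollary}

Such conversions are in general irreversible: the product of the rates in the two directions
equals one only if the functions $\tI_\alpha(\cN)$ and $\tI_\alpha(\cM)$ are proportional on
$[1,\infty]$. Even so, quantum channels show no behavior here that classical channels cannot
approximate. To see this, consider the classical erasure channel $\mathcal E_{k,p}$ that delivers
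one of $k$ letters with probability $p$. Lemma~\ref{lem:v}, with a constant source, gives
\begin{equation}
\max\{1,pk^s\}\leq2^{\varphi_{\mathcal E_{k,p}}(s)}\leq1+pk^s,\qquad s\in(0,1].
\label{eq:erasure}
\end{equation}

\begin{corollary}\label{cor:classical}
For every non-constant channel $\cN$ and every $\varepsilon>0$, there is a classical channel $\cW$
with finite alphabets such that
$R_\infty(\cN\to\cW)\,R_\infty(\cW\to\cN)\geq1-\varepsilon$.
\end{corollary}

\begin{proof}
Since $\tI_\alpha(\cN)\geq I(\cN)>0$, it suffices to find, for each $\eta>0$, a classical channel
$\cW$ and an integer $\ell$ such that $|\tI_\alpha(\cW)/\ell-\tI_\alpha(\cN)|\leq2\eta$ on
$[1,\infty]$. Choose $\alpha_0>1$ with $\tI_{\alpha_0}(\cN)\leq I(\cN)+\eta$. On $[0,1]$, the
function $\varphi_\cN$ is continuous, convex, non-decreasing, and zero at the origin. So it is
within $\eta\ha_0/2$ of the maximum of finitely many lines $sR_j-x_j$ with $R_j,x_j\geq0$, and we
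may include the line $sI(\cN)$ among them.

In the channel $\cW$, the sender selects $j$ and then uses $\mathcal E_{k_j,p_j}$, where
$k_j=\lceil2^{\ell R_j}\rceil$ and $p_j=2^{-\ell x_j}$. By Lemma~\ref{lem:v} and
(\ref{eq:erasure}),
\begin{equation}
1\leq\max_jp_jk_j^s\leq2^{\varphi_\cW(s)}\leq\sum_j(1+p_jk_j^s).
\end{equation}
For large $\ell$, therefore, $|\varphi_\cW/\ell-\varphi_\cN|\leq\eta\ha_0$ on $[0,1]$. Dividing by
$\ha$ settles the orders $\alpha\geq\alpha_0$. For $\alpha\leq\alpha_0$, both $\tI_\alpha(\cN)$ and
$\tI_\alpha(\cW)/\ell$ lie in $[I(\cN),I(\cN)+2\eta]$. This follows from monotonicity in $\alpha$
and the fact that $\cW$ contains a noiseless channel with at least $2^{\ell I(\cN)}$ letters.
\end{proof}

The approach of Gupta and Wilde starts from an arbitrary generalized divergence and then
specializes to the sandwiched one. Our last result gives a sense in which this choice loses nothing.

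\begin{theorem}[Classification of stable additive monotones]\label{thm:monotones}
Let $F$ be a real-valued function on finite-dimensional quantum channels. Consider the following
properties:
\begin{enumerate}
\item[(i)] $F(\Theta(\cN))\leq F(\cN)$ for every entanglement-assisted protocol $\Theta$.
\item[(ii)] $F(\cN\otimes\cM)=F(\cN)+F(\cM)$.
\item[(iii)] There is a function $\xi$, with $\xi(\varepsilon)\to0$ as $\varepsilon\to0$, such that
for all channels $\cM,\cM'$ from $A$ to $B$ and all $\varepsilon\in(0,1)$,
\begin{equation}
F((1-\varepsilon)\cM+\varepsilon\cM')\geq F(\cM)-\xi(\varepsilon)\log(2|A||B|).
\end{equation}
\end{enumerate}
All three hold if and only if there is a finite positive Borel measure $\mu$ on $[1,\infty]$ such
that
\begin{equation}
F(\cN)=\int\tI_\alpha(\cN)\,d\mu(\alpha)\qquad\text{for every }\cN.
\end{equation}
This measure is unique.
\end{theorem}

\begin{proof}
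Each $\tI_\alpha$ satisfies (i) and (ii). For (iii), let $\rho,\rho',\omega$ be states,
$\alpha\in(1,\infty)$, and $D=\tD_\alpha(\rho\Vert\omega)$. We use
$\Tr(X+Y)^\alpha\geq\Tr X^\alpha+\Tr Y^\alpha$ for $X,Y\geq0$, together with
$\tD_\alpha(\rho'\Vert\omega)\geq0$, and then the concavity of the logarithm:
\begin{align}
\tD_\alpha((1-\varepsilon)\rho+\varepsilon\rho'\Vert\omega)
&\geq\frac1{\alpha-1}\log\big[(1-\varepsilon)^\alpha2^{(\alpha-1)D}+\varepsilon^\alpha\big]\\
&\geq(1-\varepsilon)D-h_2(\varepsilon),
\end{align}
where $h_2$ is the binary entropy. By (\ref{eq:Imax}) and continuity in $\alpha$, property (iii)
holds with $\xi(\varepsilon)=\varepsilon+h_2(\varepsilon)$ for all $\alpha\in[1,\infty]$ at once. So
every integral of the stated form has all three properties.

Conversely, let $F$ satisfy (i)--(iii), and write $f_\cN\in C([1,\infty])$ for the function
$\alpha\mapsto\tI_\alpha(\cN)$. We claim that
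\begin{equation}
f_\cM\leq f_\cN\quad\Longrightarrow\quad F(\cM)\leq F(\cN).\label{eq:order}
\end{equation}
For constant $\cM$ this follows from (i). Otherwise, Corollary~\ref{cor:complete} provides the
simulations (\ref{eq:strong}) for every $r<1$. Then (i)--(iii) give
$nF(\cN)\geq\lfloor rn\rfloor F(\cM)-o(n)$, and (\ref{eq:order}) follows.

By (\ref{eq:order}) and additivity, the assignment $f_\cN-f_\cM\mapsto F(\cN)-F(\cM)$ is a
well-defined, additive, order-preserving functional on the group of such differences. It extends to
the rational span of this group. The span contains the constant function $1=f_{\cC_2}$, so the
functional is bounded by $F(\cC_2)$ times the supremum norm. It therefore extends to a positive linear
functional on the closure of the span. Once we show that this closure is all of $C([1,\infty])$, the
Riesz representation theorem gives the existence and uniqueness of $\mu$.

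Suppose that a finite signed measure $\nu$ annihilates every $f_\cN$, and regard it as a measure in the
variable $s=\ha\in[0,1]$. For $x\in(0,1)$, take $k=2^\ell$ and $p=2^{-\ell x}$. By (\ref{eq:erasure}),
the functions $f_{\mathcal E_{k,p}}/\ell$, which take values in $[0,1]$, converge pointwise to
$(s-x)/s$ for $s>x$ and to zero for $s\leq x$. (At $s=0$, use monotonicity in $\alpha$.) Hence
\begin{equation}
\int_{(x,1]}\frac{s-x}{s}\,d\nu(s)=0\qquad\text{for all }x\in(0,1).
\end{equation}
Taking the right derivative in $x$ shows that $s^{-1}d\nu(s)$ gives zero mass to every interval
$(x,1]$. So $\nu$ vanishes on $(0,1]$. As it also annihilates the constant function, $\nu=0$. The span
is therefore dense by the Hahn--Banach theorem.
\end{proof}

\section{Conclusion}

We have determined how well many copies of one finite-dimensional quantum channel can simulate many
copies of another, given free entanglement, when the error is a sandwiched R\'enyi relative entropy of
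any order $\beta\in[1/2,\infty]$. The quantum reverse Shannon theorem and the strong converse bound of
\cite{GW15} are both instances of the resulting formula. The quantities that the completely bounded
norms of \cite{DJKR06} make additive are the only obstructions to a simulation that preserves the
probability of every event up to a factor tending to one from below, and they generate all stable
additive monotones.

Some related questions are not covered by these arguments. We have not treated the divergence with the
target as its second argument, except at the symmetric order $1/2$. For large orders, that version asks
the simulation not to create unlikely failures, and so it is tied to error exponents below capacity. We
have also not determined how fast the error vanishes below the threshold, nor what happens at the
threshold itself. Finally, it would be interesting to know whether the layer decomposition has an
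analogue for channels with several senders or receivers.

\end{document}
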